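\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Minimax Exponents for Recovering a Quasiconformal Map of the Sphere from Noisy Ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spin $2$ function $\mu$ on the sphere with $|\mu|\le k<1$ is a field of ellipses, and it determines a quasiconformal map which turns these ellipses into circles. In weak gravitational lensing this is the lens map. We estimate the map, in the uniform distance, from $n$ noisy values of $\mu$ at uniformly distributed locations. Over a ball of the Besov space $B^r_{p,\infty}$ the minimax risk is $n^{-\alpha+o(1)}$, where $\alpha=\min\{\frac12,\frac{2r}{2r+1}\}$ if $rp>2$, and $\alpha=\min\{\frac{rp}{4K},\frac{2r}{2r+1}\}$ if $rp\le2$, with $K=\frac{1+k}{1-k}$. The upper bound needs only centred errors with bounded moments of all orders. It is attained within a factor $n^\epsilon$, for any given $\epsilon>0$, by an estimator which knows nothing about the ball except an upper bound for $k$. The lower bound holds for Gaussian and other regular error laws; when $rp=2$, the ball must be large enough.
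\end{abstract}

\section{Introduction}

Regression for sections of spin fiber bundles over the sphere was developed by Durastanti, Geller and Marinucci \cite{dgm}, building on the needlets of \cite{gm1,gm2}. Their main example is weak gravitational lensing, where each galaxy provides a noisy measurement of an ellipse in a tangent plane. They showed that a spin function with Besov smoothness $r>2/p$ can be estimated adaptively. The exponent of their rate is $r/(2r+2)$ in the regular zone, and smaller in the sparse zone.

In lensing, the ellipses are measured in order to learn about the deformation of the sky that produced them. Schramm and Kayser \cite{sk} and Straumann \cite{str} observed that the two are linked by the Beltrami equation
\begin{equation}
\bar\partial w=\mu\,\partial w .  \label{belt}
\end{equation}
Here $w$ sends apparent positions to true positions, and $-\mu$ is the reduced shear. A recent numerical method based on (\ref{belt}) is given in \cite{jak}. In statistics, Anderes and Stein \cite{as} and Anderes and Chatterjee \cite{ac} recover a deformation from its Beltrami coefficient when a deformed Gaussian field is observed, and \cite{ac} proves consistency. We are not aware of earlier minimax results for the solution of (\ref{belt}).

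There are two obstacles. First, $w$ is not a weakly continuous function of $\mu$. Oscillations which are too fine to be seen in the data can move $w$ at large scales; this is the homogenization effect studied in \cite{arst,im}. Second, when $\mu$ is discontinuous, $w$ can expand a disc of radius $\rho$ to one of radius $\rho^{1/K}$, where $K$ is the maximal distortion. A region without observations may then have a large image.

In this article we determine the minimax exponent for $w$ under uniform loss, with the uniform random design of \cite{dgm}, for all $r>0$, $1\le p\le\infty$ and $K>1$. It is
\begin{equation}
\alpha=\alpha(r,p,K)=
\begin{cases}
\min\left\{\dfrac12,\dfrac{2r}{2r+1}\right\} & \text{if } rp>2,\\[3mm]
\min\left\{\dfrac{rp}{4K},\dfrac{2r}{2r+1}\right\} & \text{if } rp\le 2 .
\end{cases}
\label{alpha}
\end{equation}
The upper bound holds under moment conditions on the errors, and is adaptive given an upper bound for $K$. The lower bound holds for regular error laws, and for large enough balls if $rp=2$. As an example, when $\mu$ is H\"older continuous of order $1/2$, the exponent of \cite{dgm} for the ellipses is $1/6$, whereas the exponent for the map is $1/2$. In the range $rp\le 2$, which is excluded in \cite{dgm}, the bound on the eccentricity of the ellipses enters the exponent.

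The analytic input is the sharp invertibility theorem of Astala, Iwaniec and Saksman \cite{ais}, which rests on Astala's area distortion theorem \cite{ast}. Its use for coefficients of subcritical smoothness has precedents in regularity theory, see \cite{cfmoz,prats}. The exponent $2r/(2r+1)$ is the two-dimensional exponent for integral functionals \cite{br,bm}. From that literature \cite{kp,rltv,rtlv} we borrow quadratic and cubic corrections, as well as lower bounds based on mixtures over blocks. Our functional is nonlocal, and the derivatives of the map may be unbounded, so three further devices are needed:
\begin{itemize}
\item The observations receive complex weights, which cancel the bias due to noise up to any prescribed order. This is related to the generalized jackknife \cite{sgo} and to the use of imaginary noise in \cite{stef}.
\item The resolution of the corrections depends on the local magnification of a preliminary map.
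\item For the lower bound we construct random coefficients which have the same marginal laws up to any given order, and yet give different maps.
\end{itemize}

Section 2 collects background material on quasiconformal maps, and Section 3 defines the Besov balls. Section 4 presents the model, the estimator and the two theorems. The proofs are in Section 5.

\section{Spin functions and quasiconformal maps}

\subsection{Background and definitions}

We identify $\mathbb S^2$ with $\mathbb C\cup\{\infty\}$ and use the charts $z_1=z$ and $z_2=1/z$. We write $D_t=\{|z|<t\}$. With a suitable orientation convention, a spin $2$ function $\mu$ is a pair of functions satisfying $\mu_2(z)=\mu_1(1/z)z^2/\bar z^2$. This is also the transformation rule of a Beltrami coefficient.

If $\|\mu\|_\infty\le k<1$, equation (\ref{belt}) has a unique homeomorphic solution $w^\mu\in W^{1,2}_{loc}$ which fixes $0,1,\infty$. It is $K$-quasiconformal, with $K=(1+k)/(1-k)$. Two homeomorphic solutions on an open set differ by a conformal map. In particular, the normalization only removes the M\"obius transformations, which cannot be detected from $\mu$. We refer to \cite{aim} for these facts. Our loss is
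\[
d(w,w')=\sup_{x\in\mathbb S^2}\operatorname{dist}(w(x),w'(x)),
\]
where $\operatorname{dist}$ is the chordal distance.

The Cauchy and Beurling transforms are $\mathcal Ch=\frac1{\pi z}*h$ and $Sh=-\mathrm{p.v.}\frac1{\pi z^2}*h$. They satisfy $\bar\partial\mathcal Ch=h$ and $\partial\mathcal Ch=Sh$. The operator $S$ has Fourier multiplier $\bar\xi/\xi$. It is an isometry of $L^2$, is bounded on $L^q$ for $1<q<\infty$, and is symmetric for the bilinear pairing $\int UV$. If $f$ has compact support and $\|f\|_\infty<1$, the \emph{principal solution} with coefficient $f$ is
\[
W^f=z+\mathcal Ch,\qquad h=(I-fS)^{-1}f .
\]

\subsection{Some properties}

We use three known results.
\begin{itemize}
\item[(Q1)] For $k<1$, the maps $w^\mu$ with $\|\mu\|_\infty\le k$ form a compact family of homeomorphisms for $d$. So do the maps $W^f$ with $\|f\|_\infty\le k$ and $f$ supported in a fixed disc \cite{aim}.
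\item[(Q2)] If $\|g\|_\infty\le k<1$ and $1+k<q<1+1/k$, then $I-gS$ is invertible on $L^q(\mathbb C)$, and its inverse has norm at most $C(k,q)$. See \cite{ais}, or \cite[Theorem 1.1]{prats} for this formulation.
\item[(Q3)] If $g$ is continuous, has compact support and $\|g\|_\infty<1$, then $I-gS$ is invertible on $L^q(\mathbb C)$ for all $1<q<\infty$ \cite{iw}.
\end{itemize}

Fix $B_0\in C_c^\infty$ equal to $1$ on $D_3$, and let $A_0\in L^2$. For $\|g\|_\infty<1$ put
\[
T_g=(I-Sg)^{-1}S,\quad A_g=(I-Sg)^{-1}A_0,\quad B_g=(I-Sg)^{-1}B_0,
\]
\[
\Phi(g)=\int A_0\,gB_g,\qquad
L_g(v_1,\dots,v_j;F)=\int A_g\,v_1T_gv_2\cdots T_gv_jF .
\]
Each operator acts on everything to its right. If $f$ is supported in $D_3$, then $fB_f=\bar\partial W^f$. The operator $T_g$ is symmetric, and $A_g=A_0+T_ggA_0$. Therefore, if also $\|g+v\|_\infty<1$, the resolvent identity gives
\begin{equation}
B_{g+v}=B_g+T_gvB_{g+v}=B_g+T_{g+v}vB_g,\qquad \Phi(g+v)-\Phi(g)=\int A_gvB_{g+v}.
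\label{res}
\end{equation}
Write $v^{[i]}$ for $i$ copies of $v$. Two consequences of (\ref{res}) are
\begin{equation}
\Phi(g+v)=\Phi(g)+\sum_{i=1}^{j-1}L_g(v^{[i]};B_g)+L_g(v^{[j]};B_{g+v}),
\label{taylor}
\end{equation}
\begin{equation}
|\Phi(g+v)-\Phi(g)|\le\Big|\int A_gB_gv\Big|+\frac{\|vA_g\|_2\|vB_g\|_2}{1-\|g+v\|_\infty}.
\label{one}
\end{equation}

Fix $\chi\in C_c^\infty(D_3)$ with $0\le\chi\le1$ and $\chi=1$ on $D_2$. Given $\mu$, let $W_j=W^{\chi\mu_j}-W^{\chi\mu_j}(0)$, and let $\mathbf W^\mu$ be the pair $(W_1,W_2)$ restricted to $\overline{D_2}$. The next lemma, proved in Section 5.3, reduces our problem to two planar problems.

\begin{lemma}
\label{glue}
If $\|\mu\|_\infty,\|\tilde\mu\|_\infty\le k_0<1$, then $d(w^\mu,w^{\tilde\mu})\le C(k_0)\|\mathbf W^\mu-\mathbf W^{\tilde\mu}\|_\infty$.
\end{lemma}

\section{Spin Besov balls}

For $r>0$ and $1\le p\le\infty$, we use the norm
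\[
\|f\|_{B^r_{p,\infty}}=\|f\|_p+\sup_{y\ne0}|y|^{-r}\|\Delta_y^Mf\|_p,
\]
where $\Delta^M_y$ is the difference of order $M=\lfloor r\rfloor+3$ with step $y$. For $0<k<1$ and $G>0$, define
\[
\mathcal B^r_p(k,G)=\big\{\mu:\ \|\mu\|_\infty\le k,\ \ \|\chi\mu_j\|_{B^r_{p,\infty}}\le G\text{ for }j=1,2\big\}.
\]
This is the version in charts of the spin Besov balls of \cite{dgm}, where the index $p$ is called $\pi$.

The \emph{spectrum} of a function is the support of its Fourier transform. Let $Q_\Lambda$ be the Fourier multiplier $\vartheta(\xi/\Lambda)$, where $\vartheta\in C_c^\infty(D_2)$ is radial and equals $1$ on $D_1$. Let $\kappa\ge0$ be a radial Schwartz function with integral $1$ and spectrum in $D_1$, and put $\kappa_\lambda=\lambda^2\kappa(\lambda\,\cdot)$. For $f=\chi\mu_j$ with $\mu\in\mathcal B^r_p(k,G)$, and $\Lambda,\lambda\ge1$, we have the standard bounds \cite{tri}
\begin{equation}
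\|f-Q_\Lambda f\|_p\le C\Lambda^{-r},\qquad \|f-\kappa_\lambda*f\|_p\le C\lambda^{-r}\quad(\text{the latter if }r<1).
\label{jackson}
\end{equation}
We also use the embeddings $B^r_{p,\infty}\cap L^\infty\subset B^{rt}_{p/t,\infty}$ for $0<t\le1$, and $B^r_{p,\infty}\subset B^{r-2/p}_{\infty,\infty}$ for $rp>2$.

\section{Nonparametric estimation of the map}

\subsection{The regression model}

We observe independent, identically distributed pairs $(X_i,Y_i)$, $i=1,\dots,n$. The point $X_i$ is uniform on $\mathbb S^2$, and $Y_i$ is a spin $2$ quantity at $X_i$ such that
\begin{equation}
E(Y_i\mid X_i)=\mu(X_i),\qquad E(|Y_i|^q\mid X_i)\le\sigma_q\quad(q=1,2,\dots),
\label{model}
\end{equation}
for fixed finite constants $\sigma_q$. This includes the model $Y_i=\mu(X_i)+\varepsilon_i$ with sub-Gaussian errors of \cite{dgm}. It also includes the exact transformation rule for the ellipticity of a lensed galaxy \cite{ss},
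\begin{equation}
Y_i=\frac{\mu(X_i)+\varepsilon_i}{1+\overline{\mu(X_i)}\,\varepsilon_i},
\label{lens}
\end{equation}
where $\varepsilon_i$ is independent of $X_i$ and has any rotation invariant law in $D_1$. In this case (\ref{model}) follows from the mean value property.

For the lower bounds we suppose that, in the chart $z$, the conditional law of $Y_i$ is $\Gamma_{\mu(X_i)}$, for a known family $(\Gamma_u)_{|u|<1}$. We call the family \emph{regular} if, for all small $|u|$, we have $\Gamma_u\ll\Gamma_0$ and
\begin{equation}
\|d\Gamma_u/d\Gamma_0-1\|_{L^4(\Gamma_0)}\le C|u| .
\label{reg}
\end{equation}
Additive circular Gaussian errors give a regular family. So does (\ref{lens}), if the density of $\varepsilon_i$ is $C^1$ and strictly positive on $\overline{D_1}$.

\subsection{The estimation procedure}

The procedure depends on two numbers, $k_0\in(0,1)$ and $\eta\in(0,1/4)$. Put
\[
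\lambda=n^{1/2-\eta},\qquad PU=\kappa_\lambda*U,\qquad J=\lceil2/\eta\rceil,\qquad k_1=(1+k_0)/2 .
\]
Split the data into $\lceil\log^2n\rceil$ groups, and each group into $J+4$ subsamples of a common size $N\asymp n/\log^2n$. Fix a chart and let $f=\chi\mu_j$. Each subsample gives an unbiased estimate of $f$, the measure
\[
\widehat f=\frac1N\sum_i\frac{\chi(X_i)}{\varrho(X_i)}\,Y_i\,\delta_{X_i},\qquad \varrho(z)=\frac1{\pi(1+|z|^2)^2}.
\]
Within a group, we denote these estimates by $\widehat f_1,\dots,\widehat f_J$ and $\widehat f^{\,0},\dots,\widehat f^{\,3}$.

Fix $x\in\overline{D_2}$ and a trial exponent $\gamma\in[0,1/2]$. In the definition of $\Phi$ we take
\[
A_0=P\Big[\frac1{\pi(x-z)}+\frac1{\pi z}\Big].
\]
Then $x+\Phi(f)$ is a smoothed version of $W^f(x)-W^f(0)$. The first two steps below estimate this number from one group.

\medskip\noindent\textit{Step 1: complex weights.} Let $\omega_1,\dots,\omega_J$ be the roots of the polynomial $\sum_{l=0}^J(-1)^l\omega^{J-l}/l!$. By Newton's identities,
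\begin{equation}
\sum_i\omega_i=1,\qquad\sum_i\omega_i^l=0\quad(2\le l\le J).
\label{newton}
\end{equation}
Put $m=\sum_i\omega_iP\widehat f_i$. If $\|m\|_\infty>k_1$, the estimate from this group is $0$. Otherwise, let $A=A_m$, $B=B_m$ and $T=T_m$. Let $L^\circ$ be the form $L_m$ with $T$ replaced by
\[
T^\circ=\sum_{0\le i\le n^\eta}(Sm)^iS .
\]

\noindent\textit{Step 2: corrections for fine oscillations.} Put
\[
\Lambda_1=100\sqrt n,\qquad\widehat\nu_0=Q_{\Lambda_1}(I-P)\widehat f^{\,0},\qquad
\widehat\nu^{\,i}_\Lambda=Q_\Lambda(I-P)\widehat f^{\,i},\qquad B'=B+T\widehat\nu_0B .
\]
We decompose $F\in\{B,B'\}$ according to its size. Let $\Lambda_B=2\sqrt n$, $\Lambda_{B'}=250\sqrt n$ and $F^\flat=Q_{\Lambda_F}F$. Define
\[
F_1=Q_{2\Lambda_F}\big(F^\flat\,\mathbb I_{\{|F^\flat|\le1\}}\big),\qquad
F_H=Q_{2\Lambda_F}\big(F^\flat\,\mathbb I_{\{H/2<|F^\flat|\le H\}}\big)\quad(H=2,4,8,\dots),
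\]
so that $\sum_HF_H=F^\flat$. The correction of order $j=2,3$ at level $H$ uses the resolution
\begin{equation}
\Lambda(j,H)=10^4\sqrt n\,\max\{1,n^{1/2-\gamma}/H\}^{1/(j-1)} .
\label{resol}
\end{equation}
Thus the resolution is coarser where the magnification is larger. Set
\begin{align*}
\Sigma_2&=\sum_HL^\circ\big(\widehat\nu^{\,1}_{\Lambda(2,H)},\widehat\nu^{\,2}_{\Lambda(2,H)};B'_H\big),\\
\Sigma_3&=\sum_HL^\circ\big(\widehat\nu^{\,1}_{\Lambda(3,H)},\widehat\nu^{\,2}_{\Lambda(3,H)},(I-Q_{\Lambda_1})\widehat\nu^{\,3}_{\Lambda(3,H)};B_H\big).
\end{align*}
The estimate from the group is
\begin{equation}
\Psi_\gamma(x)=x+\Phi(m)+\int A\widehat\nu_0B+\Sigma_2+\Sigma_3 .
\label{psi}
\end{equation}

\noindent\textit{Step 3: choice of $\gamma$.} Let $K_0=(1+k_0)/(1-k_0)$, and fix an $n^{-K_0}$-net of $\overline{D_2}$ with $O(n^{2K_0})$ points. For each chart and each point of the net, take the medians over the groups of the real and imaginary parts of $\Psi_\gamma$. This gives a vector $\widehat{\mathbf W}_\gamma$. Let $|\cdot|_\infty$ be the maximum norm of such vectors, and $t_\gamma=2n^{-\gamma+2\eta}$. Following Lepski's method \cite{lep}, let $\widehat\gamma$ be the largest $\gamma$ in the grid $\{0,\eta,2\eta,\dots\}\cap[0,1/2]$ such that
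\[
|\widehat{\mathbf W}_\gamma-\widehat{\mathbf W}_{\gamma'}|_\infty\le2t_{\gamma'}\quad\text{for all grid points }\gamma'\le\gamma .
\]

\noindent\textit{Step 4: the map.} By (Q1), we can fix a finite set of coefficients $\tilde\mu$, bounded by $k_0$, such that the pairs $\mathbf W^{\tilde\mu}$ form a $1/n$-net of $\{\mathbf W^\mu:\|\mu\|_\infty\le k_0\}$ in the uniform norm. Let $\widehat\mu$ minimize $|\mathbf W^{\tilde\mu}-\widehat{\mathbf W}_{\widehat\gamma}|_\infty$ over this set. Our estimator is the quasiconformal homeomorphism $w^*=w^{\widehat\mu}$.

\begin{theorem}
\label{upper}
Fix $k_0\in(0,1)$ and $\epsilon\in(0,1/2)$, and construct $w^*$ with $\eta=\epsilon/3$. Assume (\ref{model}). Then for all $r>0$, $1\le p\le\infty$, $0<k\le k_0$ and $G>0$ there is a constant $C$ such that
\[
\sup_{\mu\in\mathcal B^r_p(k,G)}E\,d(w^*,w^\mu)\le Cn^{-\alpha(r,p,K)+\epsilon},
\]
where $K=(1+k)/(1-k)$ and $\alpha$ is given by (\ref{alpha}).
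\end{theorem}

\begin{theorem}
\label{lower}
Let $r>0$, $1\le p\le\infty$, $0<k<1$ and $G>0$. Put
\[
\mathcal R_n=\inf_{\widehat w}\sup_{\mu\in\mathcal B^r_p(k,G)}E\,d(\widehat w,w^\mu),
\]
the infimum being over all estimators.
\begin{itemize}
\item[(a)] If $(\Gamma_u)$ is regular, then $\mathcal R_n\ge cn^{-\min\{1/2,\,2r/(2r+1)\}}$ for some $c>0$ and all large $n$.
\item[(b)] Suppose that $rp<2$, or that $rp=2$ and $G$ exceeds a constant $G_0(r)$. Then for any family $(\Gamma_u)$, including noiseless observations, and any $\epsilon>0$, we have $\mathcal R_n\ge cn^{-rp/(4K)-\epsilon}$ for some $c>0$ and all large $n$.
\end{itemize}
Consequently, for a regular family satisfying (\ref{model}), and with $G>G_0(r)$ if $rp=2$, we have $\mathcal R_n=n^{-\alpha(r,p,K)+o(1)}$.
\end{theorem}

\begin{remark}
There are three zones. In the \emph{parametric zone}, where $rp>2$ and $r\ge1/2$, the exponent is $1/2$. In the \emph{distortion zone}, where $rp\le2$ and $p\le8K/(2r+1)$, it is $rp/(4K)$. In the remaining \emph{homogenization zone} it is $2r/(2r+1)$. The exponent is not continuous: for $p\le4$ it jumps from $1/(2K)$ to $1/2$ as $r$ crosses $2/p$. For $r=p=1$, a case which covers coefficients of bounded variation, it is $1/(4K)$.
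\end{remark}

\begin{remark}
We do not determine the factor $n^{o(1)}$, and Step 4 is not meant as an efficient algorithm. The balls allow both electric and magnetic components, as in \cite{dgm}. Theorem \ref{upper} applies to any subclass, such as lens maps derived from a scalar potential, but we prove no lower bound for such subclasses.
\end{remark}

\section{Proofs}

Sections 5.1 to 5.3 concern the upper bound. If $p=\infty$, we replace it by a finite $p>2/r$, which is possible because $f$ has compact support. If $r>1/2$, we then replace $(r,p)$ by $(1/2,2rp)$, using the first embedding of Section 3. Neither operation changes $\alpha$. So we assume that $r\le1/2$ and $p<\infty$. Put
\[
\theta=\frac1{2K}\ \text{ if }rp\le2,\qquad\theta=\frac12\ \text{ if }rp>2,\qquad\frac1{q_t}=\frac12-t\quad(0\le t<\theta).
\]
In both cases,
\begin{equation}
\alpha=\min\Big\{\frac{2r}{2r+1},\frac{rp\theta}2\Big\}\le\theta .
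\label{alpha2}
\end{equation}

We write $a\lessapprox b$ if, for every $\epsilon'>0$, we have $a\le Cn^{\epsilon'}b$ for all large $n$. A quantity is \emph{negligible} if it decays faster than every power of $n$. All such bounds are uniform in $\mu$, $x$, $\gamma$ and $H$. Note that $a\lessapprox n^{-t}$ for all $t<\theta$ implies $a\lessapprox n^{-\theta}$.

Define
\[
e=m-Pf,\qquad\nu=f-Pf,\qquad\nu_0=Q_{\Lambda_1}\nu,\qquad\nu'=\nu-\nu_0 ,
\]
so that $m+\nu=f+e$. We interpolate (\ref{jackson}) with the bounds in $L^\infty$. For $v\in\{\nu,\nu'\}$ and $0\le\tau\le1/p$, this gives
\begin{equation}
\|v\|_{1/\tau}\le C\lambda^{-rp\tau},\qquad\|v-Q_\Lambda v\|_{1/\tau}\le C\Lambda^{-rp\tau}.
\label{nu}
\end{equation}

\subsection{Auxiliary results}

We call $g$ \emph{admissible} if it lies within $n^{-\eta/2}$ of $f$ or of $Pf$ in $L^\infty$. For large $n$ this implies $\|g\|_\infty\le k_1$.

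\begin{lemma}
\label{holder}
Let $0\le t<\theta$. For large $n$ and admissible $g$,
\[
\|T_g\|_{q_t\to q_t}+\|B_g\|_{q_t}\le C,\qquad\|A_g\|_2\lessapprox1 .
\]
Consequently, if $\tau\ge0$ and $j\tau<\theta$,
\begin{equation}
|L_g(v_1,\dots,v_j;F)|\lessapprox\|F\|_{q_{j\tau}}\prod_i\|v_i\|_{1/\tau}.
\label{multi}
\end{equation}
Moreover, $|x+\Phi(f)-W^f(x)+W^f(0)|\lessapprox n^{-\theta+\eta}$.
\end{lemma}

\noindent\textbf{Proof.} We first show that $(I-gS)^{-1}$ is uniformly bounded on $L^{q_t}$.

If $rp\le2$, then $2\le q_t<2K/(K-1)=1+1/k$. Both $f$ and $Pf$ are bounded by $k$, so (Q2) applies to them. If $rp>2$, the functions $f$ are uniformly H\"older continuous and supported in $D_3$. Their closure in $L^\infty$ is then compact, and (Q3) and the continuity of inversion give a uniform bound for $g=f$. In this case we also have $\|f-Pf\|_\infty\to0$ uniformly. In both cases, a Neumann series extends the bound to all admissible $g$.

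Since $T_g=S(I-gS)^{-1}$ and $B_g=B_0+T_ggB_0$, the first claim follows. The Fourier transform of $A_0$ is supported in $D_\lambda$ and bounded by $C\min\{1,1/|\xi|\}$. Hence $\|A_g\|_2\le C\|A_0\|_2\le C\sqrt{\log n}$. To get (\ref{multi}), apply H\"older's inequality from right to left: multiplication by $v_i$ maps $L^{q_{i\tau}}$ to $L^{q_{(i-1)\tau}}$.

Finally, let $h=fB_f$. Then $\Phi(f)=P\mathcal Ch(x)-P\mathcal Ch(0)$. For $0<t<\theta$, the gradient of $\mathcal Ch$ is bounded in $L^{q_t}$. By Morrey's inequality, $\mathcal Ch$ is H\"older continuous of order $2t$, so $\|P\mathcal Ch-\mathcal Ch\|_\infty\le C\lambda^{-2t}\le Cn^{-t+\eta}$. \hfill$\square$

\medskip
We shall repeatedly use Nikol'skii's inequality: $\|U\|_{q'}\le C\Lambda^{2/q-2/q'}\|U\|_q$ if $q\le q'$ and $U$ has spectrum in $D_{2\Lambda}$.

\begin{lemma}
\label{emp}
For $U\in L^2$, $\Lambda\ge\sqrt n$ and $1\le q<\infty$,
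\begin{equation}
\operatorname{Var}\Big(\int U\,d\widehat f\Big)\lessapprox\frac{\|U\|_2^2}n,\qquad
\sup_zE|\widehat\nu^{\,i}_\Lambda(z)|^2\lessapprox\frac{\Lambda^2}n,
\label{var}
\end{equation}
\begin{equation}
(E\|e\|_\infty^q)^{1/q}\lessapprox n^{-\eta},\qquad E\|\widehat\nu_0\|_\infty\lessapprox1 .
\label{supb}
\end{equation}
The second bound in (\ref{var}) also holds for $(I-Q_{\Lambda_1})\widehat\nu^{\,i}_\Lambda$.
\end{lemma}

\noindent\textbf{Proof.} The first bound follows directly from (\ref{model}). It implies the second, because the convolution kernels involved have $L^2$ norm $O(\Lambda)$ and $L^1$ norm $O(1)$.

Let $(\Pi,\Lambda)$ be $(P,\lambda)$ or $(Q_{\Lambda_1},\Lambda_1)$, and let $q\ge2$. We apply Rosenthal's inequality at each point and integrate over the plane:
\[
E\|\Pi(\widehat f-f)\|_q^q\le C\big\{(\Lambda^2/N)^{q-1}+(\Lambda^2/N)^{q/2}\big\}\lessapprox(\Lambda^2/n)^{q/2}.
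\]
Passing to the uniform norm costs a factor $C\Lambda^{2/q}$. Since $q$ is arbitrarily large, (\ref{supb}) follows. \hfill$\square$

\medskip
Suppose now that $m$ is admissible. Since $m$ has spectrum in $D_\lambda$, the operator $T^\circ$ moves frequencies by at most $n^\eta\lambda=\sqrt n$. The norm $\|T-T^\circ\|_{2\to2}\le Ck_1^{n^\eta}$ is negligible. We can truncate the series for $A$ and $B$ in the same way, and replace $B_0$ by $Q_\lambda B_0$. It follows that, up to negligible errors in $L^2$, both $A$ and $B$ have spectrum in $D_{2\sqrt n}$. If $\|\widehat\nu_0\|_\infty\lessapprox1$, then $B'$ has spectrum in $D_{250\sqrt n}$ in the same sense. In particular, $\|F-F^\flat\|_2$ is negligible for $F=B$ and $F=B'$.

\begin{lemma}
\label{sup}
Let $m$ be admissible and $0\le t<\theta$. Let $U$ have spectrum in $D_{n^2}$, with $\|U\|_2\lessapprox1$. Then $(T-T^\circ)U$ is negligible in $L^2\cap L^\infty$. Up to a negligible term,
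\[
\|T^\circ U\|_\infty\lessapprox\|U\|_\infty+n^{1/2-t}\|U\|_{q_t}.
\]
The last summand can be omitted if the spectrum of $U$ does not meet $D_{4\sqrt n}$.
\end{lemma}

\noindent\textbf{Proof.} By Nikol'skii's inequality, $\|(Sm)^iSU\|_\infty\le C(n^2+i\lambda)k_1^i\|U\|_2$. This proves the first claim. It also shows that $V=TU$ is bounded, and that $\|V-Q_{n^3}V\|_\infty$ is negligible.

We have $V=S(U+mV)$. For a constant $c$ with $|c|\le k_1$, this gives
\[
(Q_{n^3}-Q_{\sqrt n})V=M_c*\big(U+(m-c)V\big),
\]
where $M_c$ is the kernel of $(Q_{n^3}-Q_{\sqrt n})(I-cS)^{-1}S$. The multiplier of $(I-cS)^{-1}S$ is homogeneous of degree $0$ and smooth away from the origin, uniformly in $c$. A dyadic decomposition therefore yields
\[
\int|M_c|\le C\log n,\qquad\int|z||M_c(z)|\,dz\le Cn^{-1/2}.
\]
We evaluate the identity at a point $z$, choosing $c=m(z)$. By Bernstein's inequality, $\|\nabla m\|_\infty\le C\lambda$. Hence, up to a negligible term,
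\[
\|V\|_\infty\le\|Q_{\sqrt n}V\|_\infty+C\log n\,\|U\|_\infty+Cn^{-\eta}\|V\|_\infty .
\]
The last term is absorbed by the left side. The first is at most $Cn^{1/2-t}\|U\|_{q_t}$, by Nikol'skii's inequality and Lemma \ref{holder}. It is negligible if the spectrum of $U$ misses $D_{4\sqrt n}$, because then $Q_{\sqrt n}T^\circ U=0$. \hfill$\square$

\subsection{The two main estimates}

Let $\mathcal E=\{\|e\|_\infty\le n^{-\eta/2}\}$. By (\ref{supb}), its complement has negligible probability. On $\mathcal E$, both $m$ and $f+e$ are admissible.

\begin{proposition}
\label{low}
The variable $Z=(\Phi(f+e)-\Phi(f))\mathbb I_{\mathcal E}$ satisfies $E|Z|^2\lessapprox n^{-2\theta}$.
\end{proposition}

\noindent\textbf{Proof.} \textit{The mean.} Write $e=\sum_i\omega_ie_i$, where the $e_i=P(\widehat f_i-f)$ are independent, identically distributed and centred. For $1\le j<J$, regard $EL_f(e^{[j]};B_f)$ as a polynomial in indeterminates $\omega_1,\dots,\omega_J$. It is symmetric and homogeneous of degree $j$, so it is a linear combination of products of power sums.

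By (\ref{newton}), its value at our weights is the coefficient of $(\sum_i\omega_i)^j$ in that combination. This is the only product of power sums which contains the monomial $\omega_1\cdots\omega_j$. The coefficient of that monomial is $j!\,EL_f(e_1,\dots,e_j;B_f)=0$. Hence $EL_f(e^{[j]};B_f)=0$.

We have $|L_f(e^{[j]};B_f)|\lessapprox\|e\|_\infty^j$, so restricting these expectations to $\mathcal E$ changes them by a negligible amount. On $\mathcal E$, the remainder of order $J$ in (\ref{taylor}) is $\lessapprox n^{-\eta J/2}\le n^{-1}$. Thus $|EZ|\lessapprox n^{-1}$.

\textit{The variance.} Let $\Delta_i$ be the contribution of the $i$-th observation to $m$. It equals $\kappa_\lambda(\cdot-X_i)$ times a number of modulus at most $C|Y_i|/N$. Define $Z_i$ like $Z$, with $e-\Delta_i$ in place of $e$, also in the indicator. Then $Z_i$ does not depend on the $i$-th observation. The Efron--Stein inequality \cite[Theorem 3.1]{blm} gives $\operatorname{Var}Z\le\sum_iE|Z-Z_i|^2$.

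We have $|Z|+|Z_i|\lessapprox1$ and $\|\Delta_i\|_\infty\lessapprox n^{-2\eta}|Y_i|$. So both indicators equal $1$ outside an event of negligible probability, which we may ignore. We apply (\ref{one}) with $g=f+e-\Delta_i$ and $v=\Delta_i$. The function $g$ is admissible and independent of $(X_i,Y_i)$.

Fix $0<t<\theta$. By Lemma \ref{holder}, $\|A_gB_g\|_{1/(1-t)}\lessapprox1$. Hence
\[
E\Big(\Big|\int A_gB_g\Delta_i\Big|^2\,\Big|\,g\Big)\le CN^{-2}\|P(A_gB_g)\|_2^2\lessapprox n^{-2}\lambda^{2-4t}.
\]
For the other term in (\ref{one}), we use
\[
\|\Delta_iB_g\|_2\le C\|\Delta_i\|_{1/t}\lessapprox n^{-1}\lambda^{2-2t}|Y_i|,\qquad
E\big(|Y_i|^2\|\Delta_iA_g\|_2^2\,\big|\,g\big)\lessapprox n^{-2}\lambda^2 .
\]
Summing over at most $n$ indices, we get
\[
\operatorname{Var}Z\lessapprox n^{-1}\lambda^{2-4t}+n^{-3}\lambda^{6-4t}\le2n^{-2t}. \tag*{$\square$}
\]

\begin{proposition}
\label{high}
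Let $\gamma\le\alpha$. Condition on $m$ and $\widehat\nu_0$, and suppose that $m$ is admissible and $\|\widehat\nu_0\|_\infty\lessapprox1$. Then
\[
E|\Sigma_2-L_m(\nu,\nu;B')|^2+E|\Sigma_3-L_m(\nu,\nu,\nu';B)|^2\lessapprox n^{-2\gamma+2\eta}.
\]
\end{proposition}

\noindent\textbf{Proof.} We treat both cases together. For $j=2$, let $F=B'$ and $(v_1,v_2)=(\nu,\nu)$. For $j=3$, let $F=B$ and $(v_1,v_2,v_3)=(\nu,\nu,\nu')$. At negligible cost we replace $F$ by $F^\flat=\sum_HF_H$.

\textit{The levels.} By Lemma \ref{holder}, $\|F^\flat\|_{q_t}\lessapprox1$ for every $t<\theta$. Nikol'skii's inequality gives $\|F^\flat\|_\infty\lessapprox n^{1/2-\theta}$. So there are $O(\log n)$ nonzero pieces $F_H$, all with $H\lessapprox n^{1/2-\theta}$, and it suffices to treat one of them.

If $\theta<1/2$, define $s\ge0$ by $H=n^{(1/2-\theta)s}$. If $\theta=1/2$, then $H\lessapprox1$, and we put $s=0$. In both cases,
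\begin{equation}
\|F_H\|_\infty\le CH\lessapprox n^{(1/2-\theta)s},\qquad\|F_H\|_{q_t}\lessapprox n^{-s(\theta-t)}\quad(0\le t<\theta).
\label{level}
\end{equation}
Only the last bound, for $s>0$, needs an argument. On the level set we have $|F^\flat|>H/2$. So for $t<t'<\theta$,
\[
\|F_H\|_{q_t}\le CH^{1-q_{t'}/q_t}\|F^\flat\|_{q_{t'}}^{q_{t'}/q_t}\lessapprox H^{-(t'-t)/(1/2-t')},
\]
and we let $t'$ tend to $\theta$.

Put $\Lambda=\Lambda(j,H)$. The term of $\Sigma_j$ at level $H$ is $L^\circ(\widehat v_1,\dots,\widehat v_j;F_H)$, where the $\widehat v_i$ are independent and $E\widehat v_i=Q_\Lambda v_i$.

\textit{The stochastic term.} Define
\[
U_1=A,\quad U_{i+1}=T^\circ(\widehat v_iU_i),\qquad V_j=F_H,\quad V_{i-1}=T^\circ\big((Q_\Lambda v_i)V_i\big).
\]
Since $T^\circ$ is symmetric, the difference between our term and its mean is
\[
\sum_{i=1}^j\int U_i(\widehat v_i-Q_\Lambda v_i)V_i .
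\]
The function $U_i$ is independent of $\widehat v_i$, and $V_i$ is not random. By (\ref{var}) and induction, $E\|U_i\|_2^2\lessapprox(\Lambda^2/n)^{i-1}$. By (\ref{var}) again, the root mean square of the $i$-th summand is
\[
\lessapprox n^{-1/2}(\Lambda/\sqrt n)^{i-1}\|V_i\|_\infty .
\]

We have $\|V_j\|_\infty\le CH$. If $j=3$, then $B_H$ has spectrum in $D_{8\sqrt n}$, while the spectrum of $\nu'$ misses $D_{100\sqrt n}$. The last statement of Lemma \ref{sup} then gives $\|V_2\|_\infty\lessapprox H$. Thus, by (\ref{resol}), the summands with $i\ge2$ contribute
\[
\lessapprox n^{-1/2}(\Lambda/\sqrt n)^{j-1}H\lessapprox n^{-\theta}+n^{-\gamma}.
\]
In both cases $\|V_2\|_{q_t}\lessapprox1$ for all $t<\theta$, by Lemmas \ref{holder} and \ref{sup}. Lemma \ref{sup} therefore gives $\|V_1\|_\infty\lessapprox n^{1/2-\theta}$, and the first summand contributes $\lessapprox n^{-\theta}$. As $\theta\ge\gamma$, the total is $\lessapprox n^{-\gamma}$.

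\textit{The bias.} Up to a negligible error, the bias is
\[
L_m(Q_\Lambda v_1,\dots,Q_\Lambda v_j;F_H)-L_m(v_1,\dots,v_j;F_H).
\]
We telescope this difference. Each resulting term has one argument $v_i-Q_\Lambda v_i$, whose spectrum misses $D_\Lambda$. Each other argument is $v_l$ or $Q_\Lambda v_l$, and we split it into $Q_{\Lambda/10}v_l$ and a remainder.

The term in which all the other arguments are $Q_{\Lambda/10}v_l$ is negligible. Indeed, after truncating $A$ and $T$, it is the integral of $v_i-Q_\Lambda v_i$ against a function with spectrum in the disc of radius $2\Lambda/5+1004\sqrt n<\Lambda$. That integral vanishes.

In every other term, at least two arguments have norm $O(\Lambda^{-rp\tau})$ in $L^{1/\tau}$. By (\ref{nu}), (\ref{multi}) and (\ref{level}), the bias is therefore
\begin{equation}
\lessapprox\Lambda^{-2rp\tau}\lambda^{-(j-2)rp\tau}n^{-s(\theta-j\tau)}\qquad(0\le\tau\le1/p,\ j\tau<\theta).
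\label{bias}
\end{equation}

If $p\theta\le j$, we let $\tau$ increase to $\theta/j$. This gives the bound $n^{-rp\theta/2+\eta}\le n^{-\gamma+\eta}$.

If $p\theta>j$, we take $\tau=1/p$. By (\ref{resol}), the bound (\ref{bias}) is then $\lessapprox n^{-\beta(s)+\eta}$, where
\[
\beta(s)=\frac{jr}2+\frac{2r}{j-1}\max\{y(s),0\}+s\Big(\theta-\frac jp\Big),\qquad
y(s)=\frac12-\gamma-\Big(\frac12-\theta\Big)s .
\]
We must show that $\beta(s)\ge\gamma$. We have $\beta(0)=2r(1-\gamma)$ for $j=2$, and $\beta(0)=2r-r\gamma$ for $j=3$. Both are at least $\gamma$, because $\gamma\le2r/(2r+1)$. This settles the case $\theta=1/2$.

If $\theta<1/2$, then $s_0=rp/2\le1$. For $s\ge s_0$,
\[
\beta(s)\ge\frac{jr}2+s_0\Big(\theta-\frac jp\Big)=\frac{rp\theta}2\ge\gamma .
\]
Finally, $y(s_0)=\frac12(1-s_0)+(\frac{rp\theta}2-\gamma)\ge0$. So $\beta$ is affine on $[0,s_0]$, and it is at least $\gamma$ at both endpoints. \hfill$\square$

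\subsection{Proofs of Lemma \ref{glue} and Theorem \ref{upper}}

\textbf{Proof of Lemma \ref{glue}.} Let $w=w^\mu$, $\tilde w=w^{\tilde\mu}$ and $F=\tilde w\circ w^{-1}$. Since $d$ is bounded, we may assume that $\delta=\|\mathbf W^\mu-\mathbf W^{\tilde\mu}\|_\infty$ is small.

On $D_2$ we have $w=g\circ W_1$ and $\tilde w=\tilde g\circ\tilde W_1$, with $g$ and $\tilde g$ conformal. By (Q1), the set $\tilde W_1(D_{7/4})$ contains a neighbourhood of fixed width of $\tilde W_1(D_{3/2})$, and $\tilde g$ is uniformly bounded on it. Hence $F_1=\tilde g\circ g^{-1}$ is holomorphic on $\Omega_1=w(D_{3/2})$. We have
\[
(F_1-F)\circ w=\tilde g\circ W_1-\tilde g\circ\tilde W_1,
\]
so Cauchy's estimate gives $|F_1-F|\le C\delta$ on $\Omega_1$.

We repeat this argument in the second chart, for $1/w$ and $1/\tilde w$. It gives an injective meromorphic function $F_2$ on $\Omega_2=w(\mathbb S^2\setminus\overline{D_{2/3}})$ with $|1/F_2-1/F|\le C\delta$. Since $W_2(0)=\tilde W_2(0)$, we have $F_2(\infty)=\infty$. By (Q1), $|F|$ is bounded above and below on $\Omega_1\cap\Omega_2$. Thus $|F_2-F|\le C\delta$ there.

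Again by (Q1), the set $\Omega_1$ is uniformly bounded, and the complements of $\Omega_1$ and $\Omega_2$ are a fixed distance apart. Choose $\psi\in C_c^\infty(\Omega_1)$, equal to $1$ near the complement of $\Omega_2$, with $0\le\psi\le1$ and $|\nabla\psi|\le C$. The function
\[
F_3=\psi F_1+(1-\psi)F_2-\mathcal C\big((F_1-F_2)\bar\partial\psi\big)
\]
is entire and has a simple pole at $\infty$. Hence $F_3(\zeta)=a\zeta+b$. The Cauchy transform above is uniformly $O(\delta)$, so $d(F_3,F)\le C\delta$. Since $F$ fixes $0$ and $1$, we get $|a-1|+|b|\le C\delta$. Therefore $d(\tilde w,w)=d(F,\mathrm{id})\le C\delta$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem \ref{upper}.} Let $\gamma\le\alpha$. On the event $\mathcal E$, we expand $\Phi(f+e)=\Phi(m+\nu)$ by (\ref{taylor}), with $j=4$. By (\ref{nu}), (\ref{multi}) and (\ref{alpha2}), the remainder is
\[
\lessapprox\lambda^{-\min\{4r,rp\theta\}}\le\lambda^{-2\alpha}\le n^{-\alpha+\eta}.
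\]
The integral $\int A\nu'B$ is negligible, because the spectrum of $\nu'$ misses $D_{100\sqrt n}$. Up to these two errors, $\Phi(f+e)$ equals
\[
\Phi(m)+\int A\nu_0B+L_m(\nu,\nu;B+T\nu_0B)+L_m(\nu,\nu,\nu';B).
\]
Replacing $\nu_0$ by $\widehat\nu_0$ changes this expression by $\int U(\widehat\nu_0-\nu_0)$, where $U=(A+T\nu T\nu A)B$. For $t<\theta$ we have $\|U\|_{1/(1-t)}\lessapprox1$. By (\ref{var}) and Nikol'skii's inequality, the conditional mean square of the change is
\[
\lessapprox n^{-1}\|Q_{\Lambda_1}U\|_2^2\lessapprox n^{-2t}.
\]
By (\ref{supb}) and Markov's inequality, $\|\widehat\nu_0\|_\infty\lessapprox1$ with probability at least $0.99$. We now combine these bounds with Lemma \ref{holder}, Propositions \ref{low} and \ref{high}, and Chebyshev's inequality. For large $n$ we obtain
\[
\mathbb P\big(|\Psi_\gamma(x)-W^f(x)+W^f(0)|>n^{-\gamma+2\eta}\big)\le1/10 .
\]

By Hoeffding's inequality, the median over the groups has error larger than $t_\gamma$ with probability at most $\exp(-c\log^2n)$. The net has polynomially many points. Hence, outside an event of negligible probability,
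\[
|\widehat{\mathbf W}_\gamma-\mathbf W^\mu|_\infty\le t_\gamma\quad\text{for all grid points }\gamma\le\alpha .
\]
Let $\gamma_*>\alpha-\eta$ be the largest of these grid points. It satisfies the condition in Step 3, so $\widehat\gamma\ge\gamma_*$. Therefore
\[
|\widehat{\mathbf W}_{\widehat\gamma}-\mathbf W^\mu|_\infty\le3t_{\gamma_*}\le6n^{-\alpha+3\eta}.
\]
By the definition of $\widehat\mu$, we get $|\mathbf W^{\widehat\mu}-\mathbf W^\mu|_\infty\le Cn^{-\alpha+3\eta}$.

By (Q2) and Morrey's inequality, both pairs are uniformly H\"older continuous of order $1/(2K_0)$. So passing from the net to $\overline{D_2}$ costs $O(n^{-1/2})$. Lemma \ref{glue} and the boundedness of $d$ complete the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{lower}}

We return to the original values of $r$ and $p$. All the lower bounds come from one construction.

Fix an integer $\ell\ge1$. Let $\varphi_1,\dots,\varphi_\ell$ be translates of a smooth radial function with values in $[0,1]$ and integral $m_0>0$. We require them to be supported in disjoint closed discs inside $(-\frac12,\frac12)^2$, with \emph{real} centres $c_1,\dots,c_\ell$.

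For $\delta\le1/10$, place a number of order $\delta^{-2}$ of disjoint squares of side $\delta$ in $D_{1/2}$, with sides parallel to the axes. We call them blocks. Copy the $\varphi_i$ into each block $\beta$ by a dilation and a translation, and put
\[
v=\sum_\beta\sum_{i=1}^\ell\zeta_{\beta i}\varphi_{\beta i}.
\]
Under the prior $\Pi_\pm$, the blocks are independent, and $(\zeta_{\beta1},\dots,\zeta_{\beta\ell})$ is uniform among the vectors of unimodular numbers with product $\pm1$. Under either prior, any $\ell-1$ phases of a block are independent and uniform on the circle.

For $g$ supported in $D_{1/2}$, define $b(g)$ by $W^g(z)=z+b(g)/z+O(|z|^{-2})$.

\begin{lemma}
\label{parity}
There are $a_0,c,C>0$, depending only on $\ell$ and the $\varphi_i$, such that for $0<a\le a_0$,
\[
|E_+b(av)-E_-b(av)|\ge ca^\ell,\qquad\operatorname{Var}_\pm b(av)\le Ca^2\delta^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} We have $\pi b(av)=\sum_{j\ge1}a^j\int(vS)^{j-1}v$, and each integral has modulus at most $1$. The $j$-th integral is a homogeneous polynomial of degree $j$ in the phases, with no conjugates. A monomial has mean zero unless, within each block, all $\ell$ phases have the same exponent. Hence the terms with $j<\ell$ have mean zero. For $j=\ell$, only the monomials $\zeta_{\beta1}\cdots\zeta_{\beta\ell}$ contribute.

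If $U$ is holomorphic on the disc supporting $\varphi_i$, then $\int\varphi_iU=m_0U(c_i)$. Outside that disc we therefore have $S(\varphi_iU)(z)=-m_0U(c_i)/(\pi(z-c_i)^2)$. By iteration, the mean of the $\ell$-th integral is
\[
\pm\,\#\{\text{blocks}\}\;\delta^2\,\frac{m_0^\ell}{(-\pi)^{\ell-1}}\sum_\sigma\prod_{i=1}^{\ell-1}\frac1{(c_{\sigma(i)}-c_{\sigma(i+1)})^2},
\]
where $\sigma$ runs over the permutations of $\{1,\dots,\ell\}$. The centres are real, so every summand is positive. The terms with $j>\ell$ add up to $O(a^{\ell+1})$. This proves the first claim.

For the variance, take $A_0=B_0$ in Section 2.2. Then $A_g=B_g$, and $\Phi(g)=\pi b(g)$ for $g$ supported in $D_{1/2}$. Let $g=av$. By (\ref{one}), deleting the block $\beta$ from $g$ changes $b(g)$ by at most
\[
Ca\int_\beta|B_g|^2\le Ca\delta\Big(\int_\beta|B_g|^4\Big)^{1/2}.
\]
If $a_0\|S\|_{4\to4}\le1/2$, then $\|B_g\|_4\le C$. The Efron--Stein inequality gives the second claim. \hfill$\square$

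\medskip
We now insert this perturbation into a small disc and magnify it. Let $0<\rho\le1/4$. Let $F$ be a radial $K$-quasiconformal map which is the identity outside $D_{1/4}$ and equals $Rz/\rho$ on $D_\rho$, for some $R>0$. Denote its coefficient by $\mu_F$. For $a\le\min\{a_0,k\}$, put
\[
\mu(z)=\mu_F(z)+a\,v(z/\rho).
\]
Then $\|\mu\|_\infty\le k$ and $\chi\mu_2=0$. Moreover,
\begin{equation}
\|a\,v(\cdot/\rho)\|_{B^r_{p,\infty}}\le Ca\rho^{2/p}(\rho\delta)^{-r}.
\label{cost}
\end{equation}
This holds because the differences of step $y$ are $O(a\min\{1,|y|/(\rho\delta)\}^M)$, and are supported on a set of area $O(\rho^2)$.

The map $W^{av}$ is conformal outside $D_{1/2}$, so $W^\mu=R\,W^{av}(F/R)$. The map $w^\mu$ is an affine function of $W^\mu$, and by (Q1) the modulus of its slope is bounded above and below. Put
\[
I_j(w)=\frac1{2\pi i}\oint_{|z|=1}w(\rho z)z^j\,dz .
\]
Then $b(av)=I_0(w^\mu)/I_{-2}(w^\mu)$ and $|I_{-2}(w^\mu)|\asymp R$. The numbers $b(av)$ are bounded, and so are the maps $w^\mu$ on $D_1$. For two configurations $v$ and $\tilde v$, it follows that
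\[
d(w^\mu,w^{\tilde\mu})\ge cR\,|b(av)-b(a\tilde v)| .
\]

Suppose that the following two conditions hold for large $n$:
\begin{itemize}
\item[(i)] either $\ell=1$, so that both priors are point masses, or $\delta=o(a^{\ell-1})$;
\item[(ii)] the laws of the data under $\Pi_+$ and $\Pi_-$ are within $1/4$ in total variation.
\end{itemize}
By (i), Lemma \ref{parity} and Chebyshev's inequality, each prior gives mass at least $7/8$ to a set of maps, and the two sets are at distance at least $cRa^\ell$. Any estimator defines a test, by choosing the nearer set. By (ii), the two error probabilities of this test add up to at least $3/4$. Hence, under one of the priors, the loss is at least $cRa^\ell/2$ with probability at least $1/4$. Thus
\begin{equation}
\mathcal R_n\ge c'Ra^\ell .
\label{lb}
\end{equation}
It remains to choose the parameters.

\begin{itemize}
\item The parametric zone
\end{itemize}

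Take $F=\mathrm{id}$, $R=\rho=1/4$, $\ell=1$, $\delta=1/10$ and $a=c_0n^{-1/2}$. By (\ref{cost}), the coefficients belong to the ball for large $n$. By (\ref{reg}), the squared Hellinger distance between the two laws of the data is $O(na^2)$. So (ii) holds for small $c_0$, and $\mathcal R_n\ge cn^{-1/2}$.

\begin{itemize}
\item The homogenization zone
\end{itemize}

Let $r<1/2$. Take $F=\mathrm{id}$, $R=\rho=1/4$, $\ell=2$, $\delta=n^{-1/(2r+1)}$ and $a=c_0\delta^r$. Then (i) holds. By (\ref{cost}), the coefficients belong to the ball if $c_0$ is small.

To check (ii), condition on the design, and consider a rescaled block containing $N_\beta$ observations. For $i=1,2$, let $\mathcal L_i(\zeta)$ be the likelihood ratio of the observations in the $i$-th bump when its phase is $\zeta$. The reference measure, for the ratios and for the norms below, is the product of copies of $\Gamma_0$. Under this measure $\mathcal L_1$ and $\mathcal L_2$ are independent, and (\ref{reg}) gives $\|\mathcal L_i(\zeta)-1\|_4\le C^{N_\beta}a$.

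The two mixture densities of the block are $p_\pm=E_\zeta[\mathcal L_1(\zeta)\mathcal L_2(\pm\bar\zeta)]$, with $\zeta$ uniform on the circle. Hence
\[
p_+-p_-=E_\zeta\big[(\mathcal L_1(\zeta)-1)(\mathcal L_2(\bar\zeta)-\mathcal L_2(-\bar\zeta))\big].
\]
This vanishes if $N_\beta\le1$. In general, $\|p_+-p_-\|_2\le C^{N_\beta}a^2$ and $\|p_+-1\|_4\le C^{N_\beta}a$. Considering separately the cases $p_+\ge1/2$ and $p_+<1/2$, we have
\[
(\sqrt{p_+}-\sqrt{p_-})^2\le2(p_+-p_-)^2+16(p_+-1)^4 .
\]
So the squared Hellinger distance for the block is at most $C^{N_\beta}a^4\mathbb I_{\{N_\beta\ge2\}}$.

Given the design, the blocks are independent, and squared Hellinger distances are subadditive over products. Each $N_\beta$ is binomial with mean $O(n\delta^2)$, and $n\delta^2\le1$. After averaging over the design, the total squared distance is at most
\[
C\delta^{-2}a^4(n\delta^2)^2=Cc_0^4 .
\]
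Thus (ii) holds for small $c_0$, and (\ref{lb}) gives $\mathcal R_n\ge cn^{-2r/(2r+1)}$. This completes the proof of (a).

\begin{itemize}
\item The distortion zone
\end{itemize}

Let $rp\le2$, fix $\rho_0\le1/4$, and let $\rho<\rho_0/4$. Choose a smooth function $\psi$ with values in $[0,1]$, supported in $[\rho,\rho_0]$ and equal to $1$ on $[2\rho,\rho_0/2]$, such that $|\psi^{(j)}(t)|\le C_jt^{-j}$. Define $F(z)=\phi(|z|)z/|z|$ by
\[
\frac{t\phi'(t)}{\phi(t)}=\frac{1-k\psi(t)}{1+k\psi(t)},\qquad\phi(t)=t\quad\text{for }t\ge\rho_0 .
\]
Then $\mu_F=-k\psi(|z|)z/\bar z$, and $R=\phi(\rho)\asymp\rho^{1/K}$ as $\rho\to0$.

We have $|\nabla^M\mu_F|\le C|z|^{-M}$ and $Mp>2$. Hence $\|\Delta_y^M\mu_F\|_p\le C\min\{|y|,\rho_0\}^{2/p}$. Uniformly in $\rho$, this gives
\[
\|\mu_F\|_{B^r_{p,\infty}}\le C\rho_0^{2/p-r}.
\]
If $rp<2$, the right side is at most $G/2$ for small $\rho_0$. If $rp=2$, it is at most $G/2$ once $G$ exceeds a constant $G_0(r)$.

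Suppose first that $rp<2$. Define $\rho$ and $\delta$ by
\[
\rho\delta=n^{-1/2-\epsilon},\qquad\rho=(\rho\delta)^{rp/2},
\]
so that $\delta\to0$. Take $\ell>1+1/(2\epsilon)$, and then let $a$ be a small constant. Condition (i) holds, and by (\ref{cost}) the coefficients belong to the ball. The probability that some rescaled block contains at least $\ell$ design points is at most
\[
C\delta^{-2}(n\rho^2\delta^2)^\ell\le Cn^{1+2\epsilon-2\epsilon\ell}\to0 .
\]
Outside this event, the values $\mu(X_i)$ involve at most $\ell-1$ phases from each block. Their conditional joint law is then the same under both priors, and so is that of the $Y_i$. This proves (ii), whatever the family $(\Gamma_u)$.

If $rp=2$, take $\ell=1$, $\delta=1/10$, $\rho=n^{-1/2-\epsilon}$ and a small constant $a$. Again the coefficients belong to the ball, by (\ref{cost}). Condition (ii) holds because, with probability tending to $1$, the disc $D_\rho$ contains no design point.

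In both cases $\rho=n^{-(1/2+\epsilon)rp/2}$, and (\ref{lb}) gives
\[
\mathcal R_n\ge c\rho^{1/K}\ge cn^{-rp/(4K)-\epsilon}.
\]
This proves (b). \hfill$\square$

\end{document}
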